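\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,parskip,hyperref}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\bK}{\mathbf K}
\newcommand{\ff}{\mathfrak f}
\newcommand{\fN}{\mathfrak N}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{The Sample Complexity of Learning to Control Switching Nonlinear Systems with Koopman Operators}
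\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many transitions are needed to control an unknown deterministic system with $m$ control values to accuracy $\eps$, given a bounded kernel and a bound $s_1\ge s_2\ge\dots$ on the joint singular values of the Koopman operators. For every such bound and every discount factor $\lambda$, the minimax answer is $m^D$ up to polylogarithmic factors, where $D$ is the first integer with $\prod_{j\le D}\lambda\min\{1,s_{m^j}\}\le\eps$. Under the usual Hilbert--Schmidt assumption, $n$ samples therefore give sub-optimality $n^{-(1/4+o(1))\log_m n}$, for any kernel and with no source, mixing or controllability condition. A model predictive controller based on Koopman operator regression attains this complexity along a single trajectory, and plans in time polynomial in the horizon. If the kernel is only known to exist, the optimal rate is $n^{-(1/2+o(1))\log_m\log n}$. For stochastic dynamics, the best switching sequence can be learned at the rate $n^{-1/2+o(1)}$.
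\end{abstract}

\section{Introduction and related works}
Many actuators, such as valves and power converters, take finitely many values. Given a state space $\cX$, a set $\cU$ of $m\ge2$ controls, and maps $\ff_u:\cX\to\cX$, such a plant evolves as
\begin{equation}
x_{t+1}=\ff_{u_t}(x_t).\label{eq:sys}
\end{equation}
In the Koopman approach of Peitz and Klus \cite{PK}, the state is lifted to a vector $z_t=\psi_{x_t}$ in a Hilbert space, where each $\ff_u$ acts as a linear operator $\cK_u$. Optimal control of \eqref{eq:sys} then reads
\begin{equation}
\min_{u_0,u_1,\dots}\ \sum_{t=0}^\infty \ell(t,z_t,u_t)\quad\text{subject to}\quad z_{t+1}=\cK_{u_t}z_t,\quad z_0=\psi_{x_0}.\label{eq:ocp}
\end{equation}

Caldarelli, Kachaiev, Molinari and Rosasco \cite{CKMR} study \eqref{eq:ocp} for unknown dynamics, combining kernel regression with model predictive control (MPC). They assume a bounded kernel, Hilbert--Schmidt operators, a source condition and $n$ independent samples. Their one-step error bound is $n^{-1/6}$ at best, which they suggest is sharp by analogy with supervised learning. Their closed-loop bound also assumes a Lyapunov inequality for the learned controller, whose constants are not shown to improve with the data. They leave open how to treat other sampling schemes, how to verify that inequality, and how to avoid a search over all switching sequences.

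Behind these problems lies a basic question. \emph{How many transitions must be observed to solve \eqref{eq:ocp} to accuracy $\eps$, and how much does the linear structure save over trying every sequence?} Existing analyses do not settle it. Statistical bounds for Koopman regression \cite{Kostic,KVR} and for switched nonlinear systems \cite{WT} give polynomial rates for prediction under a prescribed sampling process. Interpolation bounds \cite{Koehne} depend on smoothness and on the state dimension. Bounds for learning to control depend on the information gain \cite{Kakade} or on the eluder dimension \cite{WV}, and boundedness of the kernel gives no useful estimate of either.

We answer the question for every decay of the singular values. The answer rests on the finiteness of $\cU$. Every visited state after the first is the image of a visited state under one of only $m$ operators. The decay of the singular values can therefore be used once for each past step, at the price of a factor $m$ in dimension. For $m=1$, this is the mechanism behind the superlinear convergence of Krylov methods \cite{Winther,Moret}.

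\paragraph*{Contributions} Write $L=\log(1/\eps)$.
\begin{itemize}
\item We determine the minimax sample complexity of \eqref{eq:ocp} up to powers of $L$, for every singular value profile (Theorem~\ref{thm:main}). For Hilbert--Schmidt operators it is $\exp(2\sqrt{L\log m}+O(\log L))$, which is below every power of $1/\eps$.
\item We give an MPC algorithm that attains the Hilbert--Schmidt bound without resets (Theorem~\ref{thm:mpc}). It needs no source, controllability or Lyapunov assumption, and it plans in polynomial time (Theorem~\ref{thm:plan}).
\item We show that model errors are amplified only polynomially in the horizon, with an exponent that does not depend on the dimension (Theorem~\ref{thm:growth}).
\item We determine the cost of not knowing the kernel. The Hilbert--Schmidt complexity then becomes $m^{(2+o(1))L/\log L}$ (Theorem~\ref{thm:unknown}).
\item For stochastic dynamics with compact operators, we show that $\eps^{-2-o(1)}$ transitions suffice (Theorem~\ref{thm:noise}).
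\end{itemize}

\paragraph*{Outline} Section~\ref{sec:id} treats identification and Section~\ref{sec:control} treats control. Section~\ref{sec:scope} discusses the assumptions, and Section~\ref{sec:conc} concludes. All proofs are in the appendices.

\paragraph*{Notations} A word $w=u_0\cdots u_{t-1}$ over $\cU$ has length $|w|=t$. We set $\cK_w=\cK_{u_{t-1}}\cdots\cK_{u_0}$ and $\cK_\emptyset=I$. Both Hilbert space norms and operator norms are written $\norm\cdot$. Unless stated otherwise, constants $C$ and the terms $O(\cdot)$ and $o(\cdot)$ depend only on $m$, on the discount factor $\lambda$, and on the bound $s$ or $G$ introduced below.

\section{Koopman system identification}\label{sec:id}

\subsection{Koopman lifting and singular values}
A \emph{lifting} is a map $x\mapsto\psi_x$ from $\cX$ to a real Hilbert space $\cH$ such that $\cH_0=\spn\{\psi_x:x\in\cX\}$ is dense. Thus $\cH$ is the reproducing kernel Hilbert space of $k(x,y)=\langle\psi_x,\psi_y\rangle$, up to isometry. The set $\cX$ is arbitrary.

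\begin{assumption}[Bounded lifting]\label{ass:lift}
We have $\norm{\psi_x}\le1$ for all $x$. For each $u\in\cU$ there is a bounded operator $\cK_u$ with $\cK_u\psi_x=\psi_{\ff_u(x)}$ for all $x$.
\end{assumption}
After rescaling, these are Assumptions 2.2 and 2.8 of \cite{CKMR}. We collect the operators into $\bK:\cH^m\to\cH$, $\bK(z_u)_{u}=\sum_u\cK_uz_u$. Its singular values are
\[
\sigma_n=\min\{\norm{(I-P)\bK}:\ P\text{ an orthogonal projection of rank}<n\}.
\]
The minimum is attained, by the spectral theorem for $\bK\bK^*$.

\begin{assumption}[Singular value profile]\label{ass:profile}
We have $\sigma_n\le s_n$ for all $n$, where $s$ is a known, positive, non-increasing sequence with $s_1\ge\sqrt{m+1}$.
\end{assumption}
Both assumptions are in force throughout. Constant profiles are allowed, so the second one excludes no system. We set $R=s_1$, $s_\infty=\lim s_n$ and $\bar s_n=\min\{1,s_n\}$. The \emph{Hilbert--Schmidt class} is defined by
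\begin{equation}
\sum_{u}\norm{\cK_u}_{\HS}^2\le G^2,\qquad\text{for a given }G>\sqrt{m+1}.\label{eq:hs}
\end{equation}
This is Assumption 2.9 of \cite{CKMR} with a name for the bound. It implies $\sigma_n\le G/\sqrt n$.

Our results are expressed through the \emph{depth}
\begin{equation}
D_\lambda(\eps)=\min\Big\{D\ge0:\ \prod_{j=1}^D\lambda\,\bar s_{m^j}\le\eps\Big\},\qquad 0<\lambda\le1.\label{eq:depth}
\end{equation}
If $\lambda<1$ or $s_\infty<1$, the factors are eventually bounded away from one. In that case the depth is finite, and
\begin{equation}
D_\lambda(\eps/A)\le D_\lambda(\eps)+C\log(2A)\qquad\text{for all }A\ge1.\label{eq:shift}
\end{equation}

\subsection{Data-driven dynamics}
\paragraph*{Data collection} Fix $\eta\in(0,1]$. For each $u$ we store $n_u$ lifted transitions. Their initial and final states form the columns of two operators $X_u,Y_u:\R^{n_u}\to\cH$. Define
\begin{equation}
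\pi_u(z)^2=\min_\alpha\big\{\norm{z-X_u\alpha}^2+\eta^2\norm\alpha^2\big\}=\eta^2\big\langle z,(X_uX_u^*+\eta^2I)^{-1}z\big\rangle.\label{eq:pi}
\end{equation}
This is a norm, and $\pi_u(z)\le\norm z$. We start with no data, and store an observed transition from $z$ under $u$ only if $\pi_u(z)>\eta$. Rules of this kind are standard in online kernel regression \cite{Engel}.

\paragraph*{Regression problem} The estimator of \cite{CKMR}, with regularization $\eta^2/n_u$, is $\widehat\cK_uz=Y_u\alpha$, where $\alpha$ is the minimizer in \eqref{eq:pi}. Exact data satisfy $Y_u=\cK_uX_u$, so
\begin{equation}
\norm{\widehat\cK_uz-\cK_uz}\le R\,\pi_u(z).\label{eq:onestep}
\end{equation}

\paragraph*{Lifted surrogate dynamics} Products of the estimates $\widehat\cK_u$ need not inherit the stability of the true system. We therefore fit all steps of a prediction together, as in space--time least-squares model reduction \cite{CC}. For a starting point $z$ and a word $w=u_0\cdots u_{t-1}$, let
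\begin{equation}
r(z,w)^2=\min_{\alpha_0,\dots,\alpha_{t-1}}\sum_{j<t}\Big(\norm{\hat z_j-X_{u_j}\alpha_j}^2+\eta^2\norm{\alpha_j}^2\Big),
\qquad \hat z_0=z,\quad\hat z_{j+1}=Y_{u_j}\alpha_j.\label{eq:multi}
\end{equation}
The prediction $\hat z(w)$ is $\hat z_t$ at the minimizer. This is a ridge regression that involves only kernel evaluations. For $t=1$ it returns $\widehat\cK_{u_0}z$.

\subsection{Learning guarantees}
Problem \eqref{eq:ocp} only involves the reachable set $\cR=\{\cK_wz_0:w\text{ a word}\}$. Our first result shows that this set is close to a small subspace, whatever the kernel.

\begin{theorem}[Identification along trajectories]\label{thm:width}
Let $s_\infty<1$, $D=D_1(\eta/4)$ and $n(\eta)=9Dm^{D+1}\log(2/\eta)$.
\begin{enumerate}
\item[(i)] The set $\cR$ lies within $\eta/4$ of a subspace of dimension at most $Dm^D$.
\item[(ii)] If the observed lifted states have norm at most one and lie within $\eta/4$ of $\cR$, then at most $n(\eta)$ transitions are ever stored.
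\end{enumerate}
\end{theorem}
See Appendix~\ref{app:width} for the proof. By \eqref{eq:onestep}, along any trajectory from $x_0$, the one-step error exceeds $R\eta$ at most $n(\eta)$ times. The controls may be chosen by feedback or by an adversary.

We next bound the propagation of errors. The estimate used in \cite[Proposition 3.9]{CKMR} is exponential in the horizon when the operators have norm above one.

\begin{theorem}[Polynomial error amplification]\label{thm:growth}
Let $d_*\ge0$ be an integer with $\sigma_1\cdots\sigma_{d_*+1}\le1$. Then, for all $T\ge1$ and $|w|\le T$,
\[
\norm{\cK_w}\le\Gamma_T:=(7RT)^{d_*}.
\]
\end{theorem}
See Appendix~\ref{app:growth} for the proof. When $s_\infty<1$, we fix $d_*$ in terms of $s$ alone. Under \eqref{eq:hs} one can take $d_*=\lceil G^2\rceil-1$, by the inequality of arithmetic and geometric means.

\begin{remark}[Comparison with matrix products]
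For $d\times d$ matrices with joint spectral radius one, a uniform bound of order $T^{d-1}$ was conjectured by Epperlein and Wirth \cite[Conjecture 3]{EW} and established by Colbrook and Stepaniants \cite{CS}. In Theorem~\ref{thm:growth} the space may be infinite-dimensional, and the exponent only counts the dimensions in which $\bK$ can expand volume.
\end{remark}

Fix a horizon $T$. We call a word $w$ with $|w|\le T$ \emph{certified at $z$} if $r(z,w)\le7R\sqrt T\eta$. This condition can be checked from the data.

\begin{proposition}[Certified predictions]\label{prop:cert}
Let $s_\infty<1$, and assume $\norm{Y_u-\cK_uX_u}\le\eta$ for all $u$.
\begin{enumerate}
\item[(i)] If $w$ is certified at $z$, then $\norm{\hat z(w)-\cK_wz}\le\xi:=10RT\Gamma_T\eta$.
\item[(ii)] Otherwise $\pi_{u_j}(\cK_{u_0\cdots u_{j-1}}z)>2\eta$ for some $j<|w|$.
\end{enumerate}
\end{proposition}
See Appendix~\ref{app:cert} for the proof. With exact data the hypothesis is automatic. Each word is then either predicted accurately, or applying it stores a new transition.

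\section{Controller design and performance}\label{sec:control}

\subsection{Optimal control problem}
\begin{assumption}[Stage cost]\label{ass:cost}
The cost is known and has the form $\ell(t,z,u)=\lambda^tc_t(z,u)$, with $\lambda\in(0,1)$. Each $c_t(\cdot,u)$ is $1$-Lipschitz on $\cH$ and takes values in $[0,1]$ on lifted states.
\end{assumption}
We assume this from now on. It covers the discounted quadratic cost of \cite{CKMR}, after rescaling and a truncation that does not affect lifted states. Let
\[
V_t(z)=\min_{u_t,u_{t+1},\dots}\ \sum_{j\ge0}\lambda^jc_{t+j}(z_{t+j},u_{t+j}),\qquad z_t=z\in\cR.
\]
A control sequence is \emph{$\eps$-optimal at time $t$} if, along its trajectory, this sum is at most $V_t(z_t)+\eps$. When the time is not mentioned, $t=0$.

\subsection{Approximate MPC algorithm}
Algorithm~\ref{alg:plan} returns either a near-optimal plan or an informative experiment. This follows the explore-or-exploit principle of Kearns and Singh \cite{KS}.

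\begin{algorithm}[ht]
\caption{Certified planning}\label{alg:plan}
\begin{algorithmic}
\Require Lifted state $z$, stored data, costs $\ell_0,\dots,\ell_{T-1}$ on $\cH\times\cU$.
\State $\cW_0\gets\{\emptyset\}$, $\hat J(\emptyset)\gets0$, $\hat z(\emptyset)\gets z$.
\For{$j=0,\dots,T-1$}
\State For all $w\in\cW_j$, $u\in\cU$, solve \eqref{eq:multi} for $wu$ and set $\hat J(wu)\gets\hat J(w)+\ell_j(\hat z(w),u)$.
\State If one of the words $wu$ is not certified at $z$, \Return it as an \emph{experiment}.
\State Scan these words by increasing $\hat J$. Put a word in $\cW_{j+1}$ if its prediction is more than $3\xi$ away from those of all words already there.
\EndFor
\State \Return a minimizer of $\hat J$ over $\cW_T$ as a \emph{plan}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Finite-horizon planning]\label{thm:plan}
Let $s_\infty<1$, $\eps'\in(0,1]$ and $\eta=\eps'/(70RT^3\Gamma_T^2)$. Assume that $z\in\cR$, that each $\ell_j(\cdot,u)$ is $1$-Lipschitz, and that $\norm{Y_u-\cK_uX_u}\le\eta$ for all $u$. Then the true $T$-stage cost of any plan returned by Algorithm~\ref{alg:plan} is within $\eps'$ of the optimum. The algorithm solves at most $(2T/\eps')^{C}$ problems \eqref{eq:multi}, where $C$ depends only on $m$ and $s$.
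\end{theorem}
See Appendix~\ref{app:plan} for the proof. Each regression has at most $Tn(\eta)$ unknowns, which is also polynomial in $T/\eps'$. By comparison, exhaustive search visits $m^T$ words.

The closed-loop controller is Algorithm~\ref{alg:mpc}.

\begin{algorithm}[ht]
\caption{MPC with exploration}\label{alg:mpc}
\begin{algorithmic}
\Require Accuracy $\eps\in(0,1)$.
\State Let $T$ be the least integer with $\lambda^T\le(1-\lambda)^2\eps/3$.
\State Choose $\eta$ as in Theorem~\ref{thm:plan}, with $\eps'=(1-\lambda)\eps/3$.
\Loop
\State At the current time $t$, call Algorithm~\ref{alg:plan} with $z=\psi_{x_t}$ and $\ell_j=\lambda^jc_{t+j}$.
\State If it returns a plan, apply the first control.
\State If it returns an experiment, apply the whole word and update the stored data.
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsubsection{Performance bound}
\begin{theorem}[Sub-optimality of Algorithm~\ref{alg:mpc}]\label{thm:mpc}
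Let $s_\infty<1$ and let $\eps$ be small enough. The sequence generated by Algorithm~\ref{alg:mpc} is $\eps$-optimal at all but $L^Cm^{D_1(\eps)}$ times.

Conversely, for every controller, possibly randomized, there are a kernel, a cost and a system satisfying our assumptions on which it fails to be $\eps$-optimal at $L^{-C}m^{D_\lambda(\eps)}$ or more times, with probability at least $1/2$.
\end{theorem}
The two parts are proved in Appendices~\ref{app:mpc} and~\ref{app:lower}. The comparison is with the infinite-horizon optimum of the true system, from the current state.

\subsection{Sample complexity}
A \emph{learner} is given the kernel, the profile $s$, the state $x_0$ and the cost. It adaptively queries pairs $(x,u)$, observes $\ff_u(x)$, and returns a control sequence. Let $\fN_s(\eps)$ be the least $n$ with the following property. For every kernel, initial state and cost, some learner makes at most $n$ queries and, for every system satisfying our assumptions, returns an $\eps$-optimal sequence with probability at least $1/2$. Our main result determines this number.

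\begin{theorem}[Sample complexity of learning to control]\label{thm:main}
For every $m\ge2$, every $\lambda\in(0,1)$ and every profile $s$, there is $C$ such that, for all small enough $\eps$,
\[
L^{-C}\,m^{D_\lambda(\eps)}\ \le\ \fN_s(\eps)\ \le\ L^{C}\,m^{D_\lambda(\eps)}.
\]
The upper bound is attained by a deterministic learner that only runs trajectories from $x_0$. The lower bound holds even for strictly positive definite kernels and a cost $c_t$ that is affine in $z$ and independent of $t$ and $u$.
\end{theorem}
See Appendix~\ref{app:main} for the proof. Evaluating \eqref{eq:depth} gives the following regimes.
\begin{center}
\begin{tabular}{ll}
\toprule
Profile & Order of $m^{D_\lambda(\eps)}$\\
\midrule
$s_\infty\ge1$ & $\eps^{-\log m/\log(1/\lambda)}$\\
$0<s_\infty<1$ & $\eps^{-\log m/\log(1/(\lambda s_\infty))+o(1)}$\\
$s_n\asymp n^{-1/p}$ & $\exp\sqrt{2pL\log m}$\\
$s_n\asymp e^{-n}$ & $L$\\
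\bottomrule
\end{tabular}
\end{center}
The first row is the cost of trying every sequence. So the linear structure improves the worst-case exponent exactly when $s_\infty<1$, and it makes the exponent vanish exactly when $s_\infty=0$.

\begin{corollary}[Hilbert--Schmidt operators]\label{cor:hs}
Over the class \eqref{eq:hs}, the sample complexity is
\[
\exp\Big(2\sqrt{L\log m}+O(\log L)\Big).
\]
Algorithm~\ref{alg:mpc} is $\eps$-optimal at all but this many times, and no controller does better in the sense of Theorem~\ref{thm:mpc}.
\end{corollary}

\begin{remark}[Comparison with \cite{CKMR}]
Equivalently, the optimal sub-optimality after $n$ samples is $n^{-(1/4+o(1))\log_mn}$. The $n^{-1/6}$ bound of \cite[Theorem 2.11]{CKMR} concerns independent samples and holds on all of $\cX$. Ours uses trajectories and concerns the reachable set, which is all that \eqref{eq:ocp} requires. The number of controls, a logarithmic factor in their bound, enters the exponent of the optimal rate.
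\end{remark}

\subsection{Unknown kernel}
In practice one may not know a kernel for which \eqref{eq:hs} holds. Suppose the learner is given an output function $g:\cX\to\R$ and costs $\lambda^tc_t(g(x),u)$, where $c_t(\cdot,u):\R\to[0,1]$ is $1$-Lipschitz. It is only promised that \emph{some} lifting satisfies Assumption~\ref{ass:lift} and \eqref{eq:hs}, with $g(x)=\langle\gamma,\psi_x\rangle$ for a vector $\norm\gamma\le1$. Let $\fN^{\rm unk}_G(\eps)$ be the resulting sample complexity.

\begin{theorem}[Sample complexity without the kernel]\label{thm:unknown}
As $\eps\to0$,
\[
\fN^{\rm unk}_G(\eps)=m^{(2+o(1))L/\log L}.
\]
The upper bound only uses the outputs along trajectories from $x_0$.
\end{theorem}
See Appendix~\ref{app:unknown} for the proof. The mere existence of a Hilbert--Schmidt lifting thus yields a rate faster than any power of $n$. Knowing the lifting still saves more than any polynomial, by Corollary~\ref{cor:hs}. The upper bound is a quantitative, infinite-dimensional form of the fact that short words determine a finite-dimensional switched system \cite{PvS}.

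\subsection{Stochastic dynamics}
Now let $x_{t+1}\sim P_{u_t}(x_t,\cdot)$, with $\cH$ separable and $\psi$ measurable. As in \cite{Kostic}, replace the identity in Assumption~\ref{ass:lift} by $\cK_u\psi_x=\int\psi_y\,P_u(x,dy)$.

\begin{theorem}[Near-parametric rate]\label{thm:noise}
Let $s_\infty<1$, let the costs be affine in $z$, and let $\eps$ be small enough. For $\delta\in(0,1)$, a learner observing at most
\[
\eps^{-2}\,m^{2D_1(\eps)}L^C\log(2/\delta)
\]
transitions along trajectories from $x_0$ can find, with probability at least $1-\delta$, a control sequence whose expected cost is within $\eps$ of that of the best control sequence. If $s_\infty=0$, this number is $\eps^{-2-o(1)}\log(2/\delta)$.
\end{theorem}
See Appendix~\ref{app:noise} for the proof. The exponent $2$ is already needed to choose between two coins whose biases differ by $2\eps$.

\section{Examples and scope}\label{sec:scope}
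Theorem~\ref{thm:main} covers all bounded Koopman operators, while the superpolynomial rates require compactness. Familiar compact cases include:
\begin{itemize}
\item finite invariant dictionaries;
\item holomorphic maps of the unit disc into a smaller concentric disc, with the Szeg\H o kernel on the smaller disc;
\item sampled linear parabolic equations on a bounded domain, with switched coefficients, bounded trajectories and the linear kernel;
\item Markov dynamics on a torus with smooth transition densities and a Sobolev kernel, however unstable the drift.
\end{itemize}
For deterministic dynamics, compactness is a strong restriction; see \cite{CMPSW}. It fails when the operators are invertible on an infinite-dimensional space, as in the Sobolev example of \cite{CKMR}. We do not claim it for the Duffing oscillator simulated there. Our lower bounds are worst-case over kernels, so a particular kernel may allow better rates.

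\section{Conclusions}\label{sec:conc}
The sample complexity of learning to control a switching system through its Koopman operators is governed by the singular values at the indices $m,m^2,m^3,\dots$. In the Hilbert--Schmidt case, exact trajectory data give rates faster than any power of the sample size, and an MPC scheme with certified predictions attains the optimal one.

Three questions remain. The learner of Theorem~\ref{thm:unknown} is not computationally efficient. Theorem~\ref{thm:noise} competes with control sequences, whereas feedback policies can do better under noise. Finally, the two exponents in Theorem~\ref{thm:mpc} differ when $0<s_\infty<1$.

\appendix

\section{Proofs for system identification}

\subsection{Proof of Theorem~\ref{thm:width}}\label{app:width}
\emph{(i)} We construct subspaces $E_j$ with $\dim E_j\le jm^j$ such that $\cR$ lies within $\delta_j=\prod_{i\le j}\bar s_{m^i}$ of $E_j$. Take $E_0=\{0\}$. If $s_{m^j}\ge1$, take $E_j=E_{j-1}$. Otherwise, choose an orthogonal projection $P$ of rank less than $m^j$ with $\norm{(I-P)\bK}\le s_{m^j}$, and set
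\[
E_j=\R z_0+\operatorname{Ran}P+\sum_u\cK_uE_{j-1}.
\]
Its dimension is at most $m^j+m(j-1)m^{j-1}=jm^j$. Any $z\in\cR$ other than $z_0$ equals $\cK_uz'$ for some $u$ and some $z'\in\cR$. Write $z'=e+h$ with $e\in E_{j-1}$ and $\norm h\le\delta_{j-1}$. Then $\dist(z,E_j)\le\norm{(I-P)\cK_uh}\le\delta_j$. Taking $j=D$ proves (i).

\emph{(ii)} We use the standard determinant argument for the information gain; see, e.g., \cite{Vakili}. Fix $u$, and let $d=Dm^D$ and $A=\eta^{-2}X_uX_u^*$. Storing a column $z$ multiplies $\det(I+A)$ by $1+\pi_u(z)^2/\eta^2>2$.

Every column has norm at most one and lies within $\eta/2$ of $E_D$. Hence the compressions of $A$ to $E_D$ and $E_D^\perp$ have traces at most $n_u/\eta^2$ and $n_u/4$. The determinant of a positive block matrix is at most the product of the determinants of its diagonal blocks, so
\[
2^{n_u}\le\det(I+A)\le\Big(1+\frac{n_u}{d\eta^2}\Big)^de^{n_u/4}.
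\]
With $y=n_u/d$, this gives $(\log2-\frac14)y\le\log(1+y)+2\log(1/\eta)$. Since $\log(1+y)\le y/5+1$, we obtain $y\le9\log(2/\eta)$. Summing over $u$ proves (ii).\qed

\subsection{Proof of Theorem~\ref{thm:growth}}\label{app:growth}
On $\cH_0$, define the norms
\[
q(z)=\inf\Big\{\sum_i|\alpha_i|:\ z=\sum_i\alpha_i\psi_{x_i}\Big\},\qquad p(z)=\max_{|w|\le T}\norm{\cK_wz}.
\]
Assumption~\ref{ass:lift} gives $\norm z\le q(z)$ and $q(\cK_uz)\le q(z)$. We must bound $p$ on the unit ball, where $q$ may be arbitrarily large. Let
\[
\Phi(a)=\sup\{p(z):\ z\in\cH_0,\ \norm z\le1,\ q(z)\le a\},\qquad a\in[0,\infty].
\]
This function is non-decreasing, $\Phi(0)=0$, and $\Phi(ba)\le b\,\Phi(a)$ for $b\ge1$.

\paragraph*{A chain of subspaces} Start with $F_0=\{0\}$. Given a $j$-dimensional subspace $F_j\subset\cH_0$ with orthogonal projection $P_j$, define
\begin{align*}
\omega_j&=\max\{q(e):e\in F_j,\ \norm e\le1\},\\
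Z_j&=\{z\in\cH_0:\norm z\le1,\ \norm{(I-P_j)\cK_uz}>1\text{ for some }u\},\qquad a_j=\inf_{Z_j}q.
\end{align*}
If $Z_j$ is empty, set $a_j=\infty$ and stop. Otherwise $a_j\ge1/R>0$. Choose $z\in Z_j$ with $q(z)\le2a_j$, together with a corresponding $u$, and let $F_{j+1}=F_j+\R\cK_uz$. The unit vector along $(I-P_j)\cK_uz$ has $q$-norm at most $2a_j+R\omega_j$. Therefore
\begin{equation}
\omega_{j+1}\le2a_j+2R\omega_j.\label{eq:omega}
\end{equation}

Each selected vector $\cK_uz$ is at distance more than one from the span of the earlier ones. So, for $j\ge1$, the first $j$ of them span a parallelepiped of volume greater than one. They are also images under $\bK$ of vectors of norm at most one, so this volume is at most $\sigma_1\cdots\sigma_j$. The construction therefore stops at some index $J\le d_*$.

\paragraph*{A bound at each level} Let $M_j=1+TR\,\Phi(\omega_j)$. We claim that
\begin{equation}
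a_j\ge2TR\omega_j\quad\Longrightarrow\quad\Phi(a_j/2)\le M_j.\label{eq:level}
\end{equation}
Take $v_0\in\cH_0$ with $\norm{v_0}\le1$ and $q(v_0)\le a_j/2$, and a word $w=u_0\cdots u_{t-1}$ with $t\le T$. Set
\[
v_{i+1}=(I-P_j)\cK_{u_i}v_i,\qquad y_{i+1}=P_j\cK_{u_i}v_i.
\]
We show by induction that $\norm{v_i}\le1$ and $q(v_i)\le q(v_0)+iR\omega_j$. If this holds for some $i<T$, then $q(v_i)<a_j$. Hence $v_i\notin Z_j$, and so $\norm{v_{i+1}}\le1$. Moreover $y_{i+1}\in F_j$ has norm at most $R$, so $q(v_{i+1})\le q(v_i)+R\omega_j$. This completes the induction, and also shows that $p(y_{i+1})\le R\,\Phi(\omega_j)$. Now \eqref{eq:level} follows from
\[
\cK_wv_0=v_t+\sum_{i=1}^t\cK_{u_i\cdots u_{t-1}}y_i.
\]

\paragraph*{Conclusion} Let $j<J$. If $a_j\ge2TR\omega_j$, then \eqref{eq:omega} gives $\omega_{j+1}\le3a_j$, so $\Phi(\omega_{j+1})\le6\Phi(a_j/2)\le6M_j$. Otherwise \eqref{eq:omega} gives $\omega_{j+1}\le6TR\omega_j$, so $\Phi(\omega_{j+1})\le6TR\,\Phi(\omega_j)\le6M_j$. In both cases $M_{j+1}\le7TRM_j$. Since $M_0=1$ and $a_J=\infty$, \eqref{eq:level} yields $\Phi(\infty)\le M_J\le(7RT)^{d_*}$. The theorem follows because $\cH_0$ is dense.\qed

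\subsection{Proof of Proposition~\ref{prop:cert}}\label{app:cert}
\emph{(i)} At the minimizer of \eqref{eq:multi},
\[
\hat z_{j+1}-\cK_{u_j}\hat z_j=\cK_{u_j}(X_{u_j}\alpha_j-\hat z_j)+(Y_{u_j}-\cK_{u_j}X_{u_j})\alpha_j.
\]
Propagate these defects with the true operators. Theorem~\ref{thm:growth} and the Cauchy--Schwarz inequality give
\[
\norm{\hat z(w)-\cK_wz}\le\Gamma_T\sum_j\big(\norm{X_{u_j}\alpha_j-\hat z_j}+\eta\norm{\alpha_j}\big)\le\Gamma_T\sqrt{2T}\,r(z,w)\le\xi.
\]

\emph{(ii)} Let $v_j=\cK_{u_0\cdots u_{j-1}}z$, and suppose that $\pi_{u_j}(v_j)\le2\eta$ for all $j<|w|$. Let $\alpha_j$ be the minimizer in \eqref{eq:pi} for $v_j$. Then $\norm{v_j-X_{u_j}\alpha_j}\le2\eta$ and $\norm{\alpha_j}\le2$, so $\norm{Y_{u_j}\alpha_j-v_{j+1}}\le(2R+2)\eta$. With these coefficients, each summand of \eqref{eq:multi} is at most $(2R+4)^2\eta^2+4\eta^2\le40R^2\eta^2$. Hence $w$ is certified.\qed

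\section{Proofs for the controller}

\subsection{Proof of Theorem~\ref{thm:plan}}\label{app:plan}
\paragraph*{Sub-optimality} If a plan is returned, every word examined has prediction error at most $\xi$. Let $W_j(v)$ be the optimal cost of stages $j,\dots,T-1$ from $v\in\cH$ under the true operators, with $W_T=0$. By Theorem~\ref{thm:growth}, $W_j$ is $T\Gamma_T$-Lipschitz. Define
\[
A_j=\min_{w\in\cW_j}\big\{\hat J(w)+W_j(\cK_wz)\big\}.
\]
Take a minimizer $w$ and an optimal next control $u$. Then $\hat J(wu)+W_{j+1}(\cK_{wu}z)\le A_j+\xi$. Some $w'\in\cW_{j+1}$ has $\hat J(w')\le\hat J(wu)$ and $\norm{\hat z(w')-\hat z(wu)}\le3\xi$. The corresponding true states are within $5\xi$ of each other, so
\[
A_{j+1}\le A_j+\xi+5T\Gamma_T\xi.
\]
The true cost of the returned plan is at most $A_T+T\xi$. Since $A_0=W_0(z)$, its excess over the optimum is at most $7T^2\Gamma_T\xi=\eps'$.

\paragraph*{Running time} The true states of the words in $\cW_j$ belong to $\cR$ and are more than $\xi$ apart. We bound their number by the covering argument for negatively invariant sets \cite{MP}.

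Choose $n$ and $\theta$ with $s_n<\theta<1$. The image of the unit ball under $\cK_u$ lies within $s_n$ of a ball of radius $R$ in a subspace of dimension less than $n$. It is therefore covered by $C_0$ balls of radius $\theta$, where $C_0$ depends only on $s$. Since $\cR=\{z_0\}\cup\bigcup_u\cK_u\cR$, a cover of $\cR$ by $N$ balls of radius $\rho$ yields a cover by $1+mC_0N$ balls of radius $\theta\rho$. Thus $(2mC_0)^i$ balls of radius $\theta^i$ suffice. Taking the least $i$ with $\theta^i\le\xi/2$ gives $|\cW_j|\le(2/\eta)^C$. The algorithm solves at most $m|\cW_j|$ problems at stage $j$, and $1/\eta$ is polynomial in $T/\eps'$.\qed

\subsection{Proof of the upper bound in Theorem~\ref{thm:mpc}}\label{app:mpc}
All visited states lie in $\cR$. Each experiment stores a transition by Proposition~\ref{prop:cert}(ii), so there are at most $n(\eta)$ experiments by Theorem~\ref{thm:width}. Define
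\[
\Delta_t=c_t(z_t,u_t)+\lambda V_{t+1}(z_{t+1})-V_t(z_t)\in[0,(1-\lambda)^{-1}].
\]
By telescoping, the sub-optimality at time $t$ equals $\sum_{j\ge0}\lambda^j\Delta_{t+j}$. If $u_t$ is the first control of a plan, Theorem~\ref{thm:plan} gives $\Delta_t\le\eps'+\lambda^T/(1-\lambda)$. So, if no step of $[t,t+T)$ belongs to an experiment, the sub-optimality at time $t$ is at most
\[
\frac{\eps'}{1-\lambda}+\frac{2\lambda^T}{(1-\lambda)^2}\le\eps.
\]
Each experiment lasts at most $T$ steps, so at most $2Tn(\eta)$ times are excluded. Finally, $T=O(L)$ and $\eta\ge\eps L^{-C}$. By \eqref{eq:shift},
\begin{equation}
n(\eta)\le L^Cm^{D_1(\eps)},\label{eq:neta}
\end{equation}
which proves the claim.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Upper bound}
Let $T$ be the least integer with $\lambda^T\le(1-\lambda)\eps/2$. It suffices to solve the $T$-stage problem to accuracy $\eps/2$.

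If $s_\infty\ge1$, then $T=D_\lambda(\eps)+O(1)$, and we run all $m^T$ words.

If $s_\infty<1$, we absorb the discount into the dynamics. Consider the system $(x,a)\mapsto(\ff_u(x),\lambda a)$ on $\cX\times[0,1]$, with lifting $a\psi_x$ and initial state $(x_0,1)$. Its operators are $\lambda\cK_u$, and they admit the profile $(s_1,\lambda s_2,\lambda s_3,\dots)$. We have $\min\{1,\lambda s_{m^j}\}=\lambda\bar s_{m^j}$ for all but finitely many $j$. Hence the undiscounted depth of this profile at accuracy $\eps$ is at most $D_\lambda(\eps)+O(1)$.

The costs $\ell_j(z,u)=\lambda^jc_j(\lambda^{-j}z,u)$ are $1$-Lipschitz and reproduce the original objective. Call Algorithm~\ref{alg:plan} at the initial state with $\eps'=\eps/2$, run the experiment it returns, and repeat until it returns a plan. Each experiment costs at most $T$ queries and stores a transition. Theorem~\ref{thm:plan} and \eqref{eq:neta}, applied to the new system, give the bound.

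\subsection{Lower bounds}\label{app:lower}
We use a combination lock, a standard hard instance in reinforcement learning, with a lifting adapted to $s$.

\paragraph*{Dynamics} Fix $D\ge2$. The states are the words of length at most $D$, together with a marked copy $v^\bullet$ of each word $v$ of length $D$. The initial state is $\emptyset$. A system is specified by a secret $v^*\in\cU^D$. The map $\ff_u$ removes any mark, appends $u$, keeps at most the last $D$ letters, and marks the result if it equals $v^*$.

\paragraph*{Lifting} Take orthonormal vectors $e_*$, $e_v$ for $|v|\le D$, and $e'_v$ for $|v|=D$. Put $h_v=(e_*+e'_v)/\sqrt2$ and $a_j=\prod_{i=2}^{j+1}\bar s_{m^i}$, with $a_0=1$. Writing $[v]_j$ for the last $j$ letters of $v$, set
\[
\psi_v=\frac1{\sqrt{D+1}}\sum_{j=0}^{|v|}a_je_{[v]_j}.
\]
Define $\psi_{v^\bullet}$ by the same formula, with $h_v$ in place of $e_v$. These vectors are linearly independent, have norm at most one, and do not depend on the secret. Their span is $\cH=\spn\{e_v,h_v\}$.

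The Koopman operators are given by
\[
\cK_ue_\emptyset=e_\emptyset+a_1e_u,\qquad\cK_ue_v=\frac{a_{j+1}}{a_j}\,e_{vu}\quad\text{for }1\le j=|v|<D,
\]
except that $h_{v^*}$ replaces $e_{vu}$ when $vu=v^*$. They vanish on $e_v$ and $h_v$ for $|v|=D$. Substitution confirms that $\cK_u\psi_x=\psi_{\ff_u(x)}$.

The $m$ vectors $\cK_ue_\emptyset$ contribute the singular value $(m+a_1^2)^{1/2}\le s_1$ once, and $a_1=\bar s_{m^2}$ with multiplicity $m-1$. The other nonzero vectors $\cK_ue_v$ are orthogonal to these and to each other. They contribute $\bar s_{m^{j+1}}$ with multiplicity $m^j$, for $2\le j\le D$. Since $m+\dots+m^j\le m^{j+1}$, Assumption~\ref{ass:profile} holds.

\paragraph*{Cost} Let $c_t(z,u)=1-\langle z,e_*\rangle$. This equals $1$ at unmarked states and $1-b$ at marked ones, where $b=a_D/\sqrt{2(D+1)}$. Suppose that
\begin{equation}
\lambda^Db>2\eps.\label{eq:gap}
\end{equation}
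Choose $H=D+O(1)$ with $\lambda^H/(1-\lambda)\le\lambda^D/2$. From any state, applying $v^*$ saves at least $\lambda^Db$ relative to the constant cost $1$. A trajectory whose first $H$ states are unmarked saves at most half of this amount, so it is not $\eps$-optimal.

\paragraph*{Counting} Draw $v^*$ uniformly, and condition on the learner's randomness. Run the learner on the system that never marks a word. Its $n$ queries and the first $H$ steps of its output produce at most $n+H$ words of length $D$. If $v^*$ is not among them, the learner behaves in the same way on the true system, and fails. Success with probability $1/2$ therefore requires
\begin{equation}
n\ge m^D/2-H.\label{eq:count}
\end{equation}
By the same coupling, with probability at least $1/2$ a closed-loop controller sees no mark in its first $\lfloor m^D/2\rfloor$ steps. It then fails to be $\eps$-optimal at $m^D/2-H$ or more times.

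It remains to choose $D$. Take $D=D_\lambda(\eps L)-2$. Then
\[
\lambda^Da_D\ge\prod_{j=1}^{D+1}\lambda\bar s_{m^j}>\eps L.
\]
Since $D=O(L)$, condition \eqref{eq:gap} holds for small $\eps$. Moreover $D\to\infty$, and $D\ge D_\lambda(\eps)-O(\log L)$ by \eqref{eq:shift}. This proves the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:mpc}.\qed

\subsection{Proof of Corollary~\ref{cor:hs}}
Every system satisfying \eqref{eq:hs} admits the profile $s_n=G/\sqrt n$. Conversely, let $s_1=\sqrt{m+1}$ and $s_n=c/(\sqrt n\log n)$ for $n\ge2$. For small $c>0$, every system with this profile satisfies \eqref{eq:hs}. For both profiles and every fixed $\lambda\in(0,1]$,
\[
\log\prod_{j\le D}\lambda\bar s_{m^j}=-\tfrac14D^2\log m+O(D\log D).
\]
Hence $D_\lambda(\eps)$ and $D_1(\eps)$ both equal $2\sqrt{L/\log m}+O(\log L)$. Now apply Theorems~\ref{thm:main} and~\ref{thm:mpc}.\qed

\section{Proof of Theorem~\ref{thm:unknown}}\label{app:unknown}

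\paragraph*{Lower bound} We use the dynamics of Appendix~\ref{app:lower}, with a lifting into $\R^{D+1}$ that now depends on the secret $v^*=v^*_1\cdots v^*_D$. For $0\le j<D$, coordinate $j$ of $\psi_x$ is $D^{-j/2}/\sqrt2$ if $x$ ends with $v^*_1\cdots v^*_j$, and zero otherwise. Coordinate $D$ is $b=D^{-D/2}/\sqrt2$ if $x$ is marked, and zero otherwise. Then $\norm{\psi_x}\le1$, and the Koopman operators are
\[
\cK_u=e_0e_0^\top+D^{-1/2}\sum_{j:\ v^*_j=u}e_je_{j-1}^\top,\qquad\text{so that}\quad\sum_u\norm{\cK_u}_{\HS}^2=m+1.
\]
Let $g$ be coordinate $D$, which does not depend on the secret, and let $c_t(y,u)=1-\min\{1,|y|\}$. The bound \eqref{eq:count} applies whenever \eqref{eq:gap} holds. The largest such $D$ is $(2+o(1))L/\log L$.

\paragraph*{Upper bound} The learner runs all words of length $D$ from $x_0$, using $Dm^D$ queries. It picks any system that satisfies the promise and reproduces the recorded outputs, and returns an optimal sequence for that system. We show that the chosen and true systems have close outputs along every word.

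Let $\cK_u$ now denote the direct sums of their Koopman operators, and $z_0$ the pair of their lifted initial states. Then $\norm{\cK_u}\le G$ and $\sum_u\norm{\cK_u}^2_{\HS}\le2G^2$. By Theorem~\ref{thm:growth}, $\norm{\cK_w}\le(7G|w|)^{G^2}$ for nonempty $w$. The difference of the outputs after $w$ is $\langle\gamma,\cK_wz_0\rangle$, for a vector $\gamma$ of norm at most $\sqrt2$. Let $E_j=\spn\{\cK_wz_0:|w|\le j\}$. Since the recorded outputs agree, $\gamma\perp E_D$. It therefore suffices to bound $\dist(\cK_wz_0,E_D)$.

Choose an integer $\tau\ge1$, and then $\theta>0$, depending only on $G$ and $\lambda$, such that
\[
(7G\tau)^{G^2}+1\le\lambda^{-\tau/2},\qquad(G+2\theta)^\tau-G^\tau\le1.
\]
Let $P_0,\dots,P_{D+1}$ be the orthogonal projections onto $E_0$, $E_1\ominus E_0$, \dots, $E_D\ominus E_{D-1}$ and $E_D^\perp$. Then $P_i\cK_uP_j=0$ for $i>j+1$. Put $\rho=\sqrt D/\log D$, which exceeds one. Call $j\in\{0,\dots,D\}$ \emph{weak} if $\norm{P_{j+1}\cK_uP_j}\le\theta/\rho$ for all $u$. By the Hilbert--Schmidt bound, at most $2G^2\rho^2/\theta^2=o(D)$ indices are not weak.

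Let $n_j$ be the number of weak indices below $j$, and define
\[
S_\zeta=\sum_j\zeta^{n_j}P_j,\qquad B_u=\sum_{j\text{ weak}}P_{j+1}\cK_uP_j,\qquad A_u=\cK_u-B_u.
\]
Then $\norm{B_u}\le\theta/\rho$ and $S_\rho B_uS_\rho^{-1}=\rho B_u$. The block $P_iA_uP_j$ vanishes unless $n_i\le n_j$, and the same holds for every product $A_v$. Hence $S_\zeta A_vS_\zeta^{-1}$ is a polynomial in $1/\zeta$. On the complexified space, its norm equals $\norm{A_v}$ when $|\zeta|=1$. The maximum principle gives
\[
\norm{S_\rho A_vS_\rho^{-1}}\le\norm{A_v}\qquad\text{for every word }v.
\]
Since $\norm{A_u}\le G+\theta$, expanding the products gives, for $|v|=\tau$,
\[
\norm{S_\rho\cK_vS_\rho^{-1}}\le\norm{A_v}+(G+2\theta)^\tau-(G+\theta)^\tau\le\norm{\cK_v}+(G+2\theta)^\tau-G^\tau\le\lambda^{-\tau/2}.
\]
Splitting a word into blocks of length $\tau$ and a remainder yields $\norm{S_\rho\cK_wS_\rho^{-1}}\le C\lambda^{-|w|/2}$ for all $w$. Since $S_\rho z_0=z_0$,
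\[
\dist(\cK_wz_0,E_D)=\norm{P_{D+1}\cK_wz_0}\le\rho^{-n_{D+1}}\norm{S_\rho\cK_wz_0}\le C\lambda^{-|w|/2}\rho^{-n_{D+1}}.
\]
Multiply by the discount and sum over time. For every control sequence, the costs in the two systems differ by at most
\[
C\rho^{-n_{D+1}}=\exp\big(-(\tfrac12-o(1))D\log D\big).
\]
This is at most $\eps/2$ for some $D=(2+o(1))L/\log L$, and the returned sequence is then $\eps$-optimal.\qed

\section{Proof of Theorem~\ref{thm:noise}}\label{app:noise}
The law of the state evolves deterministically. With the lifting $\mu\mapsto\int\psi_x\,\mu(dx)$, this evolution satisfies Assumptions~\ref{ass:lift} and~\ref{ass:profile} with the same operators. Since the costs are affine, their values on these lifted states are the expected costs.

Let $T$ be the least integer with $\lambda^T\le(1-\lambda)\eps/2$, and take $\eta$ from Theorem~\ref{thm:plan} with $\eps'=\eps/2$. Set
\[
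n=\lceil n(\eta)\rceil,\qquad\nu=\frac{\eta}{4R\sqrt n},\qquad M=\Big\lceil\frac8{\nu^2}\log\frac{2(n+1)T}\delta\Big\rceil.
\]
Call Algorithm~\ref{alg:plan} at $z_0$ with $\ell_j=\lambda^jc_j$ until it returns a plan, making at most $n+1$ calls. Run each experiment $M$ times independently from $x_0$. Use the averages of the lifted states at each time as the observed trajectory.

For independent, centered, Hilbert-valued variables $\zeta_i$ with $\norm{\zeta_i}\le2$, Pinelis' inequality \cite[Theorem 3.5]{Pinelis} states that
\[
\mathbb P\Big(\Big\lVert\frac1M\sum_{i=1}^M\zeta_i\Big\rVert\ge\nu\Big)\le2e^{-M\nu^2/8}.
\]
Apply it conditionally on the earlier experiments and take a union bound. With probability at least $1-\delta$, all averages are within $\nu$ of their means.

On this event, Theorem~\ref{thm:width}(ii) applies, so at most $n$ transitions are stored. Hence $\norm{Y_u-\cK_uX_u}\le\sqrt n(1+R)\nu\le\eta$ throughout. By Proposition~\ref{prop:cert}(ii), each experiment contains an average at which $\pi_u>2\eta-\nu>\eta$, so it stores a transition. One of the $n+1$ calls therefore returns a plan. By Theorem~\ref{thm:plan}, any continuation of this plan is $\eps$-optimal. At most $(n+1)TM$ transitions are observed, and \eqref{eq:neta} gives the stated bound. If $s_\infty=0$, then $D_1(\eps)=o(L)$.\qed

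\begin{thebibliography}{99}
\bibitem{PK} S. Peitz and S. Klus. Koopman operator-based model reduction for switched-system control of PDEs. \emph{Automatica} 106, 2019.
\bibitem{CKMR} E. Caldarelli, O. Kachaiev, C. Molinari and L. Rosasco. Learning to control switching nonlinear systems with Koopman operator regression. arXiv:2607.11344, 2026.
\bibitem{Kostic} V. Kostic, P. Novelli, A. Maurer, C. Ciliberto, L. Rosasco and M. Pontil. Learning dynamical systems via Koopman operator regression in reproducing kernel Hilbert spaces. \emph{NeurIPS}, 2022.
\bibitem{KVR} O. Kachaiev, S. Villa and L. Rosasco. Learning ergodic dynamical systems from a finite trajectory. arXiv:2607.22399, 2026.
\bibitem{WT} S. G. W. Wang and H. Tyagi. Learning switched non-linear dynamical systems from a single trajectory. arXiv:2607.23502, 2026.
\bibitem{Koehne} F. K\"ohne, F. M. Philipp, M. Schaller, A. Schiela and K. Worthmann. $L^\infty$-error bounds for approximations of the Koopman operator by kernel extended dynamic mode decomposition. \emph{SIAM J. Appl. Dyn. Syst.} 24, 2025.
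\bibitem{Kakade} S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi and W. Sun. Information theoretic regret bounds for online nonlinear control. \emph{NeurIPS}, 2020.
\bibitem{WV} Z. Wen and B. Van Roy. Efficient reinforcement learning in deterministic systems with value function generalization. \emph{Math. Oper. Res.} 42, 2017.
\bibitem{Winther} R. Winther. Some superlinear convergence results for the conjugate gradient method. \emph{SIAM J. Numer. Anal.} 17, 1980.
\bibitem{Moret} I. Moret. A note on the superlinear convergence of GMRES. \emph{SIAM J. Numer. Anal.} 34, 1997.
\bibitem{Engel} Y. Engel, S. Mannor and R. Meir. The kernel recursive least-squares algorithm. \emph{IEEE Trans. Signal Process.} 52, 2004.
\bibitem{CC} Y. Choi and K. Carlberg. Space--time least-squares Petrov--Galerkin projection for nonlinear model reduction. \emph{SIAM J. Sci. Comput.} 41, 2019.
\bibitem{EW} J. Epperlein and F. Wirth. The joint spectral radius is pointwise H\"older continuous. arXiv:2311.18633.
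\bibitem{CS} M. J. Colbrook and G. Stepaniants. Numerical linear algebra, explained: twenty problem resolutions. arXiv:2611.40370, 2026.
\bibitem{KS} M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. \emph{Machine Learning} 49, 2002.
\bibitem{PvS} M. Petreczky and J. H. van Schuppen. Partial-realization theory and algorithms for linear switched systems: a formal power series approach. arXiv:1010.5160, 2010.
\bibitem{CMPSW} M. Colbrook, R. Moldenhauer, F. M. Philipp, M. Schaller and K. Worthmann. Koopman operators on function spaces: invariance, compactness, and self-adjointness. arXiv:2611.38208, 2026.
\bibitem{Vakili} S. Vakili, K. Khezeli and V. Picheny. On information gain and regret bounds in Gaussian process bandits. \emph{AISTATS}, 2021.
\bibitem{MP} J. Mallet-Paret. Negatively invariant sets of compact maps and an extension of a theorem of Cartwright. \emph{J. Differential Equations} 22, 1976.
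\bibitem{Pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1994.
\end{thebibliography}

\end{document}
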